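\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{A regular reformulation for bilevel programs based on smooth rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The standard exact reformulations of an optimistic bilevel program, including the one based on Wolfe duality, violate the Mangasarian-Fromovitz constraint qualification and may have artificial local minimizers. We show that both defects can be removed at polynomial cost. For every bilevel program with polyhedral constraints and a linear or convex quadratic lower level, we construct a nonlinear program with one inequality constraint and no additional variables. It satisfies the linear independence constraint qualification at every feasible point, and its local and global minimizers correspond one-to-one to those of the bilevel program. No nondegeneracy or boundedness is assumed. The new functions are infinitely differentiable and, for rational data, can be evaluated in polynomial time. For a linear lower level without coupling constraints, we obtain an unconstrained reformulation. For a general smooth convex lower-level objective, regularity holds after almost every linear perturbation. We also prove that analytic functions cannot give the same result, that weak KKT conditions are unavoidable for reformulations of this type, and that the result does not extend to all polynomial objectives unless $\mathrm{NP}=\exists\R$.

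\vspace{4pt}\noindent{\bf Keywords.} Bilevel programming, Single-level reformulation, Constraint qualification, Local minimizer, Lattice basis reduction.

\vspace{4pt}\noindent{\bf Mathematics Subject Classification.} 90C30, 90C33, 90C46, 90C60.

\section{Introduction}

A bilevel program describes a leader who decides first and a follower who then solves an optimization problem depending on that decision. The model comes from Stackelberg games and is used in pricing, network design and many other areas; see the survey \cite{CMS}.

We study the optimistic bilevel program
\[
(\mathrm{BP})\qquad \min\ F(x,y)\quad\mbox{s.t.}\quad (x,y)\in\Omega,\ \ y\in S(x),
\]
where $F:\R^{n+m}\to\R$ is continuously differentiable, $\Omega\subseteq\R^{n+m}$, and $S(x)$ is the solution set of
\[
(\mathrm{P}_x)\qquad \min_y\ f(x,y)\quad\mbox{s.t.}\quad y\in Y(x):=\{y: g(x,y)\le 0\}.
\]
We write $K$ for the feasible region of (BP).

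To apply nonlinear programming theory, one replaces the condition $y\in S(x)$ by ordinary constraints. Three properties are wanted of such a reformulation:
\begin{itemize}
\item[$\diamond$] the Mangasarian-Fromovitz constraint qualification (MFCQ), or better the linear independence constraint qualification (LICQ), holds at its feasible points;
\item[$\diamond$] its local and global minimizers correspond to those of (BP);
\item[$\diamond$] its functions are differentiable and can be evaluated efficiently.
\end{itemize}
The reformulation by the lower-level KKT conditions is a mathematical program with equilibrium constraints (MPEC). It lacks the first property, and it may lack the second when the multipliers are not unique \cite{DD}. Li, Lin, Zhang and Zhu \cite{LLZZ} proposed a reformulation based on Wolfe duality, mainly because it may satisfy the MFCQ, and variants followed \cite{LLZ}. Dempe and Mehlitz \cite{DM} then showed that, for convex lower levels, these reformulations have the same two defects. Stein and Zemkoho \cite{SZ} recently obtained the LICQ for a class of pessimistic programs, and contrasted this with the optimistic case. The question behind \cite{LLZZ} remains: does \emph{any} reformulation of (BP) have all three properties? To our knowledge, this has been open even for linear bilevel programs.

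We answer it affirmatively when $\Omega$ is a polyhedron, $g$ is affine, and $f$ is quadratic and convex in $y$. Our reformulation is
\[
(\mathrm{RP})\qquad \min_{w}\ F(\Phi(w))+\psi(w)\quad\mbox{s.t.}\quad \psi(w)\le \tfrac12 .
\]
Here $\Phi$ rounds points near $K$ onto $K$, and $\psi\ge0$ vanishes exactly on $K$. Both are smooth and independent of $F$. The LICQ holds at every feasible point of (RP), and $\Phi$ is a bijection between the local minimizers of (RP) and those of (BP). Although $K$ may have exponentially many pieces, meeting in degenerate ways, $\Phi$ and $\psi$ can be evaluated in polynomial time (Theorem \ref{th:main}).

Two ideas are used. First, we round in $n+m+1$ steps, one for each possible dimension of a piece, and we carry along a scalar that becomes $\psi$. The steps are coupled so that, at every feasible point outside $K$, one can decrease $\psi$ without changing $\Phi$. Second, we enlarge the family of affine subspaces spanned by the pieces until the subspace needed at each step can be found by lattice basis reduction.

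The result is structural, and we do not claim a faster algorithm for (BP). In particular, the KKT conditions of (RP) are weak. We prove that reformulations of this type cannot avoid such a weakness.

Section 2 reviews earlier approaches and prepares the geometry. Section 3 constructs (RP), and Section 4 shows how to evaluate it. Section 5 treats three classes of bilevel programs. Section 6 proves the impossibility results, and Section 7 concludes.

Throughout, smooth means $C^\infty$, norms are Euclidean, and $D$ denotes the Jacobian. We write $\pi_L$ for the orthogonal projection onto an affine subspace $L$, and we put $\hat w:=(w,1)$ and $\dist(w,\emptyset):=\infty$.

\section{Preliminaries}

\subsection{Existing approaches to regularity}

\subsubsection{Reformulations based on lower-level duality}

The reformulation of \cite{LLZZ} minimizes $F(x,y)$ subject to $(x,y)\in\Omega$, $y\in Y(x)$ and
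\[
f(x,y)-f(x,z)-u^Tg(x,z)\le0,\qquad \nabla_z\big(f+u^Tg\big)(x,z)=0,\qquad u\ge0 .
\]
Under weak duality, the first function is nonnegative wherever the other constraints hold. Every feasible point therefore minimizes it under those constraints, and the Fritz John conditions exclude the MFCQ; see \cite{DM}. In the example of \cite{LLZZ} where the MFCQ holds, weak duality fails.

\subsubsection{Reformulations based on lifting or penalization}

Stein \cite{Stein} parameterizes each complementarity condition by a differentiable curve, and obtains the LICQ when the MPEC satisfies its own linear independence condition. Horl\"ander, Schmidt and Th\"urauf \cite{HST} encode disjunctions by equations $z_i(1-z_i)=0$, and obtain the LICQ when the selected disjunct satisfies it. Both approaches need a nondegeneracy assumption. Exact penalty formulations \cite{MP} have linear constraints, but they need a penalty parameter depending on $F$ and may have local minimizers outside $K$. All of these keep the lower-level multipliers as variables.

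\subsubsection{Smooth maps onto singular sets}

Fernando and Ghiloni \cite{FG} construct smooth maps from a neighborhood of a singular set into that set, called weak retractions. Paw{\l}ucki \cite{Paw} triangulates semialgebraic sets by homeomorphisms of class $C^p$. These results have no polynomial complexity bound. The principle of making a map flat along the singularities is taken from this literature, and our nested tubes follow those of stratification theory \cite{Mather}. Levin, Kileel and Boumal \cite{LKB} study how a smooth parameterization changes local minimizers and stationary points. The use of basis reduction to handle all linear forms with small coefficients at once goes back to Frank and Tardos \cite{FT}.

\subsection{Families of flats}

\begin{definition}
A finite family $\cL$ of nonempty affine subspaces of $\R^d$ is \emph{admissible} if it contains $\R^d$ and is closed under nonempty intersections. Its members of dimension $j$ are called \emph{$j$-flats}. An \emph{$\cL$-polyhedron} is an intersection of closed half-spaces whose boundaries belong to $\cL$. A set is \emph{compatible} if it is a union of $\cL$-polyhedra. A map on $\R^d$ is \emph{compatible} if $\R^d$ is covered by $\cL$-polyhedra on each of which it is affine.
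\end{definition}

Let $L(w)$ be the smallest flat containing $w$. For $0\le j\le d$, let $\Sigma_j$ be the union of the flats of dimension less than $j$, and put
\[
s_j(w):=\min\{1,\dist(w,\Sigma_j)\}.
\]
These functions are $1$-Lipschitz and $1=s_0\ge s_1\ge\dots\ge s_d$. By linear algebra, there is a constant $\kappa\ge1$ such that
\begin{equation}\label{sep}
\min\{1,\dist(w,L\cap L')\}\le\kappa\max\{\dist(w,L),\dist(w,L')\}
\end{equation}
for all $w\in\R^d$ and $L,L'\in\cL$. For rational subspaces we need an explicit value.

\begin{lemma}\label{lem:kappa}
Let $L,L'\ne\emptyset$ be defined by equations $b^T\hat w=0$ with $b\in\Z^{d+1}$ and $\|b\|\le N$. Then \eqref{sep} holds with $\kappa=2(dN)^{2d+1}$.
\end{lemma}

\begin{proof}
Let $\delta$ be the maximum in \eqref{sep}. From the equations of $L$ and $L'$, choose a maximal subsystem $Aw=\beta$ with linearly independent rows, and let $E$ be its solution set. Since $\det(AA^T)\ge1$ and $\|A\|\le dN$, the singular values of $A$ are at least $(dN)^{1-d}$. As $\|Aw-\beta\|\le dN\delta$, we get $\dist(w,E)\le(dN)^d\delta$.

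If $L\cap L'\neq\emptyset$, then $L\cap L'=E$ and we are done. Otherwise some equation has a constant nonzero residual on $E$. By Cramer's rule and Hadamard's inequality, its modulus is at least $N^{-d}$. Evaluating it at $\pi_Ew$ gives $N^{-d}\le N(1+(dN)^d)\delta$, so $\kappa\delta\ge1$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $L$ be a $j$-flat, $K$ a compatible set and $R$ a compatible map.
\begin{itemize}
\item[\rm(i)] If $\dist(w,L)<s_j(w)/\kappa$, then every flat at distance less than $s_j(w)/\kappa$ from $w$ contains $L$.
\item[\rm(ii)] Let $a\in L$, $\|v\|<s_j(a)/\kappa$ and $0<t\le1$. Then $L(a+tv)=L(a+v)\supseteq L$ and
\[
a+tv\in K\iff a+v\in K\ \Longrightarrow\ a\in K .
\]
The last implication is an equivalence if $a+v\in L$. Moreover, $R$ is affine on the segment $[a,a+v]$ and on $\{z\in L:\|z-a\|<s_j(a)/\kappa\}$.
\end{itemize}
\end{lemma}

\begin{proof}
If $L'\not\supseteq L$, then $L\cap L'\subseteq\Sigma_j$, so (i) follows from \eqref{sep}. By (i), every flat meeting the open ball of radius $s_j(a)/\kappa$ about $a$ contains $L$. Hence a half-space with boundary in $\cL$ contains this ball, or misses it, or has $L$ in its boundary. This gives (ii).
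\end{proof}

\section{New reformulation based on smooth rounding}\label{sec:new}

In this section $K\subseteq\R^d$ is any set compatible with an admissible family $\cL$. Put
\[
\eps:=\frac1{50(d+1)\kappa^2},\qquad \eta:=4(d+1)\eps,\qquad\mbox{so that}\quad 12\eta\kappa^2<1 .
\]
Let $\alpha(t):=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$, with $\alpha(t):=0$ for $t\le0$ and $\alpha(t):=1$ for $t\ge1$. This function is smooth, $0<\alpha'\le2$ on $(0,1)$, and
\begin{equation}\label{flat}
|\alpha^{(i)}(t)|\le C_{ik}\max\{t,0\}^k\qquad(i\ge0,\ k\ge1)
\end{equation}
for suitable constants $C_{ik}$.

We first replace $s_j$ by a function that is smooth outside $\Sigma_j$. For $t\ge0$ let $\mu(t):=\frac12\big(t+(1-t)\alpha(2t-1)\big)$. Then $\mu=\frac12$ on $[1,\infty)$, $0\le\mu'\le\frac32$, and $\frac12\min\{t,1\}\le\mu(t)\le\min\{t,1\}$. Define
\[
r_0:=\eps,\qquad r_{j+1}:=\eps\,r_j\,\mu(s_{j+1}/r_j)\qquad(0\le j<d),
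\]
with $r_{j+1}:=0$ where $r_j=0$. Call a map \emph{$j$-moderate} if it is smooth outside $\Sigma_j$ and each of its derivatives of positive order is bounded there by a constant times a power of $1/s_j$.

\begin{lemma}\label{lem:r}
The function $r_j$ is $\frac12$-Lipschitz and $j$-moderate, and $(\eps/2)^{j+1}s_j\le r_j\le\eps s_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. The bounds follow from $s_{j+1}\le s_j$ and
\[
\tfrac\eps2\min\{r_j,s_{j+1}\}\le r_{j+1}\le\eps\min\{r_j,s_{j+1}\}.
\]
The partial derivatives of $(r,s)\mapsto r\mu(s/r)$ are at most $\frac32$ in modulus, so $r_{j+1}$ is $3\eps$-Lipschitz.

Where $s_{j+1}>r_j$, we have $r_{j+1}=\eps r_j/2$. Where $0<s_{j+1}<2r_j$, Lemma \ref{lem:cone}(i) shows that $s_{j+1}$ is locally the distance to a single $j$-flat. The derivatives of this distance, of $r_j$ and of $1/r_j$ are bounded by constants times powers of $1/s_{j+1}$. Hence $r_{j+1}$ is $(j+1)$-moderate.
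\end{proof}

The \emph{tube} of a $j$-flat $L$ is
\[
T_L:=\{w:\ \pi_Lw\in K,\ \|w-\pi_Lw\|<r_j(\pi_Lw)\}.
\]
For $w\in T_L$, Lemma \ref{lem:r} gives
\begin{equation}\label{tube}
\|w-\pi_Lw\|<r_j(\pi_Lw)\le2r_j(w)\le2\eps s_j(w).
\end{equation}
So $T_L$ misses $\Sigma_j$, and tubes of distinct $j$-flats are disjoint by Lemma \ref{lem:cone}(i). Define a map $\Theta_j$ of $\R^d\times[0,1]$ into itself as follows. If $w$ lies in the tube of a $j$-flat $L$, let
\begin{equation}\label{step}
\Theta_j(w,q):=\big(a+\alpha(\tau-q)(w-a),\ \alpha(\tau)q\big),\qquad a:=\pi_Lw,\quad \tau:=\frac{2\|w-a\|}{r_j(a)} .
\end{equation}
Otherwise let $\Theta_j(w,q):=(w,q)$. Formula \eqref{step} also gives $(w,q)$ when $\tau\ge2$. Thus \eqref{tube} and Lemma \ref{lem:cone} yield the following local description at any $z\notin\Sigma_j$.
\begin{itemize}
\item[(L)] If no $j$-flat is within $2r_j(z)$ of $z$, then $\Theta_j$ is the identity for $w$ near $z$. If a $j$-flat $L$ is within $4r_j(z)$ of $z$, then, for $w$ near $z$, $\Theta_j$ is given by \eqref{step} when $\pi_Lz\in K$ and is the identity when $\pi_Lz\notin K$.
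\end{itemize}
Starting from $(w_{d+1},q_{d+1}):=(w,1)$, we set
\[
(w_j,q_j):=\Theta_j(w_{j+1},q_{j+1})\quad(j=d,\dots,0),\qquad \Phi(w):=w_0,\qquad \psi(w):=q_0 .
\]
For $i\ge j$, \eqref{tube} gives $\|w_i-w_{i+1}\|\le2\eps\,(s_j(w)+\|w_{i+1}-w\|)$. Therefore
\begin{equation}\label{move}
\|w_i-w\|\le\big((1+2\eps)^{d+1}-1\big)s_j(w)\le\eta\,s_j(w)\qquad(i\ge j).
\end{equation}
The individual maps $\Theta_j$ may be discontinuous on $\Sigma_j$. The later steps remove these singularities.

\begin{lemma}\label{lem:smooth}
{\rm(i)} The maps $\Phi$ and $\psi$ are smooth, with Lipschitz constant $(2/\eps)^{O(d^2)}$.

{\rm(ii)} Let $L=L(\bar w)$ and $l=\dim L$. If $\bar w\notin K$, then $(w_l,q_l)=(w,1)$ for $w$ near $\bar w$. If $\bar w\in K$, then $(w_l,q_l)$ and $(\pi_Lw,0)$ have the same Taylor series at $\bar w$.

{\rm(iii)} If $K=\R^d$, then $R\circ\Phi$ is smooth for every compatible map $R$.
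\end{lemma}

\begin{proof}
We show by downward induction that $(w_j,q_j)$ is a $j$-moderate function of $w$. Since $\Sigma_0=\emptyset$, this proves smoothness. For $j=d$ we have $w_d=w$, and $q_d$ is locally constant outside $\Sigma_d$, with value $0$ on $K$ and $1$ elsewhere.

Let $j<d$ and $s:=s_j(w)>0$. Say that step $i$ \emph{uses} an $i$-flat $L'$ if $w_{i+1}\in T_{L'}$. If this happens for some $i\ge j$, then by \eqref{tube} and \eqref{move} the point $a':=\pi_{L'}w_{i+1}\in K\cap L'$ satisfies
\begin{equation}\label{foot}
\|a'-w\|\le\eta s+2\eps(1+\eta)s\le2\eta s .
\end{equation}
The complement of $\Sigma_j$ is covered by the open set $U_0:=\{s_{j+1}>2\eta s_j\}$ and the open sets $U_L:=\{\dist(\cdot,L)<3\eta s_j\}$, where $L$ runs over the $j$-flats. On $U_0$, step $j$ uses no flat by \eqref{foot}, and the required bounds follow from those for $j+1$.

On $U_L$, put $a:=\pi_Lw$ and $\delta:=\|w-a\|$. Then $\delta\le s$ and $s_j(a)\ge s/2$. By Lemma \ref{lem:cone}(i), $s_{j+1}(w)=\delta$, and every flat used at a step $i\ge j$ contains $L$. These steps move the point orthogonally to $L$, so $\pi_Lw_{j+1}=a$. If any such step uses a flat, then $\|a'-a\|\le5\eta s<s_j(a)/\kappa$, which forces $a\in K$ by Lemma \ref{lem:cone}(ii).

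By the same lemma, the parts of $U_L$ where $a\notin K$ and where $a\in K$ are both open. On the first part, $(w_j,q_j)=(w,1)$. On the second,
\begin{equation}\label{local}
w_j-a=\alpha(\tau-q_{j+1})\,v,\qquad q_j=\alpha(\tau)\,q_{j+1},
\end{equation}
where $v:=w_{j+1}-a$ and $\tau=2\|v\|/r_j(a)$. With $\lambda:=(2/\eps)^{d+1}$, \eqref{move} and Lemma \ref{lem:r} give
\begin{equation}\label{sizes}
\delta/2\le\|v\|\le2\delta,\qquad r_j(a)\ge s/\lambda,\qquad \tau\le4\lambda\delta/s .
\end{equation}
So, for $\delta>0$, the functions $v$, $q_{j+1}$, $\tau$ and all their derivatives are bounded by constants times powers of $1/\delta$.

Fix a derivative, of any order, of a right-hand side in \eqref{local}. Each of its terms contains a factor $\alpha^{(i)}(t)$ with $t\le\tau$. By \eqref{flat}, there is $k_0\ge1$ such that this derivative is $O(\delta^{-k_0}(\delta/s)^k)$ for every $k\ge1$. Both right-hand sides vanish at $\delta=0$. Taking $k$ large shows that they are smooth across $L$, with zero Taylor series there. Taking $k=k_0$ gives the bound $O(s^{-k_0})$. This completes the induction and proves (ii).

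For the Lipschitz constant, let $C_j\ge1$ bound $\|Dw_j\|+s_j\|Dq_j\|$, with $C_d=1$. On $U_0$, the bound grows by a factor at most $1/(2\eta)\le\lambda$. In \eqref{local}, the estimates \eqref{sizes} give
\[
\|D\tau\|=O(\lambda^2C_{j+1}/s),\qquad \|Dq_{j+1}\|\le C_{j+1}/\delta,\qquad \alpha(\tau)\le8\lambda\delta/s .
\]
The product rule then gives $C_j=O(\lambda^2C_{j+1})$, with an absolute constant. This proves (i).

For (iii), we show in the same induction that $R(w_j)$ is $j$-moderate. The map $R$ is Lipschitz, and locally affine outside $\Sigma_d$. On $U_L$ we now always have $a\in K$. By Lemma \ref{lem:cone}(ii), $R(a)$ is locally affine in $w$ and
\[
R(w_j)-R(a)=\alpha(\tau-q_{j+1})\big(R(w_{j+1})-R(a)\big).
\]
The argument given for \eqref{local} applies to this expression.
\end{proof}

Let $\theta_j(w)$ be the first component of $\Theta_j(w,0)$. In a tube, it keeps $a$ and the direction of $w-a$, and it replaces $\tau$ by $\tau\alpha(\tau)$, which is a bijection of $[0,2)$. So $\theta_j$ is a bijection of $\R^d$. By Lemma \ref{lem:cone}(ii), it maps every flat and every compatible set onto itself.

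\begin{lemma}\label{lem:onto}
If $\psi(w)<1$, then $\Phi(w)\in K$. Moreover, $\psi^{-1}(0)=K$, and $\Phi$ restricts to a homeomorphism of $K$ with $L(\Phi(w))=L(w)$ for $w\in K$.
\end{lemma}

\begin{proof}
We check by downward induction that $q_j<1$ implies $w_j\in K$. If $q_{j+1}<1$, then $w_{j+1}\in K$, and so $w_j\in K$ by Lemma \ref{lem:cone}(ii). If $q_j<q_{j+1}=1$, then $\tau<1$ in \eqref{step}, so $w_j=a\in K$.

Let $l=\dim L(w)$. By Lemma \ref{lem:smooth}(ii), $(w_l,q_l)$ equals $(w,0)$ if $w\in K$ and $(w,1)$ otherwise. For $j<l$, \eqref{move} gives $w_{j+1}\notin\Sigma_{j+1}$. Thus $\tau>0$ whenever step $j$ uses a flat, and $q_{j+1}$ is multiplied by a positive number. Hence $\psi^{-1}(0)=K$.

Since $\theta_i(w)=w$ for $i\ge l$, we have $\Phi=\theta_0\circ\dots\circ\theta_d$ on $K$. So $\Phi|_K$ is a continuous bijection of $K$ that preserves $L(\cdot)$. It is proper because $\|\Phi(w)-w\|\le\eta$, and hence it is a homeomorphism.
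\end{proof}

The next lemma is the reason for the shift $\tau-q$ in \eqref{step}. Put $Z(w,q):=L(w)\times(0,1)$ if $0<q<1$, and $Z(w,q):=L(w)\times\{q\}$ if $q\in\{0,1\}$.

\begin{lemma}\label{lem:section}
For every $w$, the map $(\Phi,\psi)$ has a smooth right inverse that is defined near $(\Phi(w),\psi(w))$ in $Z(\Phi(w),\psi(w))$ and sends this point to $w$.
\end{lemma}

\begin{proof}
Let $(w',q')=\Theta_j(w,q)$. We find a smooth local right inverse of $\Theta_j$ from $Z(w',q')$ into $Z(w,q)$ that sends $(w',q')$ to $(w,q)$. The lemma follows by composing these inverses.

If $w\in\Sigma_j$, then $\Theta_j$ is the identity on $Z(w,q)$. By (L), we may therefore assume that \eqref{step} holds near $(w,q)$ for a $j$-flat $L$ within $2r_j(w)$ of $w$. Then $L\subseteq L(w)$ by Lemma \ref{lem:cone}(i). If $\tau=0$, then $Z(w',q')=L\times\{0\}$, and $(a,0)\mapsto(a,q)$ is the required inverse.

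Let $\tau>0$. Write points of $L(w)$ as $a+\frac12\tau r_j(a)u$, where $a\in L$ and $u$ is a unit vector parallel to $L(w)$ and orthogonal to $L$. Then $\Theta_j$ keeps $a$ and $u$, and sends $(\tau,q)$ to
\[
(\tau',q')=\big(\tau\alpha(\tau-q),\ \alpha(\tau)q\big).
\]
\begin{itemize}
\item If $\tau>q$, then $Z(w',q')=Z(w,q)$ and
\[
\partial_\tau\tau'>0,\qquad \partial_q\tau'\le0,\qquad \partial_\tau q'\ge0,\qquad \partial_qq'>0 .
\]
For $0<q<1$, the Jacobian determinant is positive and the inverse function theorem applies. For $q\in\{0,1\}$, we have $q'=q$ for all nearby $\tau$, and we invert $\tau\mapsto\tau'$.
\item If $\tau=q=1$, then $Z(w',q')=L\times\{1\}$. We vary $a$ and keep $u,\tau,q$ fixed.
\item If $0<\tau\le q$ and $\tau<1$, then $Z(w',q')=L\times(0,1)$. We keep $u$ fixed and vary $a$ and $\tau$. We keep $q$ fixed if $\tau<q$, and keep $q=\tau$ otherwise. In both cases $w'=a$ throughout, and $q'$ has positive derivative in $\tau$.\qedhere
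\end{itemize}
\end{proof}

\begin{theorem}\label{th:equiv}
Let $K$ be compatible and let $F$ be continuously differentiable. Then {\rm(RP)} has the following properties.
\begin{itemize}
\item[\rm(i)] The LICQ holds at every feasible point, and $\Phi$ maps the feasible region onto $K$.
\item[\rm(ii)] $\Phi$ maps the local minimizers bijectively onto the local minimizers of $F$ over $K$, and the objective values agree. The same holds for global minimizers.
\item[\rm(iii)] A point $w$ is a KKT point if and only if $w\in K$ and $\nabla F(\Phi(w))$ is orthogonal to $L(w)$.
\end{itemize}
\end{theorem}

\begin{proof}
If $0<\psi(w)\le\frac12$, Lemma \ref{lem:section} gives a smooth curve $w(t)$ with $w(0)=w$ and
\begin{equation}\label{curve}
\Phi(w(t))=\Phi(w),\qquad \psi(w(t))=\psi(w)+t .
\end{equation}
Hence $\nabla\psi(w)\ne0$, and (i) follows with Lemma \ref{lem:onto}. Both the objective and the constraint function have derivative $1$ along this curve. So $w$ is neither a local minimizer nor a KKT point, and all such points lie in $K$.

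(ii) On $K$ the objective equals $F\circ\Phi$, and $\Phi|_K$ is a homeomorphism. Thus $\Phi$ maps local minimizers injectively to local minimizers. Conversely, let $w\in K$ and let $\Phi(w)$ be a local minimizer of $F$ over $K$. For feasible $w'$ near $w$, the point $\Phi(w')$ lies in $K$ near $\Phi(w)$. Hence
\[
F(\Phi(w'))+\psi(w')\ge F(\Phi(w))=F(\Phi(w))+\psi(w).
\]
The same argument without neighborhoods treats global minimizers.

(iii) Let $w\in K$, $L=L(w)$ and $l=\dim L$. The constraint is inactive and $\nabla\psi(w)=0$. It remains to show that the range of $D\Phi(w)$ is the linear space parallel to $L$. The range contains this space by Lemma \ref{lem:section}. On the other hand, each step $j<l$ is smooth near its argument, by (L) and $\tau>0$. So, by Lemma \ref{lem:smooth}(ii), $\Phi$ has the same Taylor series at $w$ as
\begin{equation}\label{tilde}
\tilde\Phi:=\theta_0\circ\dots\circ\theta_{l-1}\circ\pi_L,
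\end{equation}
which takes its values in $L$.
\end{proof}

\section{Polynomial-time evaluation of RP}

We say that a smooth map can be \emph{evaluated in polynomial time} if, for each fixed $\nu$, a Turing machine computes its derivatives of orders $0,\dots,\nu$ at a rational point, to accuracy $2^{-k}$, in time polynomial in $k$ and in the binary lengths of the point and the data. For a positive integer $N$, an \emph{$N$-polyhedron} is a polyhedron defined by inequalities $b^T\hat w\le0$ with $b\in\Z^{d+1}$ and $\|b\|\le N$.

There are exponentially many such inequalities, and we cannot list their boundary hyperplanes. Instead we use a larger family of flats, in which the permitted size of the equations grows with the codimension.

We need the following result of Lenstra, Lenstra and Lov\'asz \cite[Propositions 1.12 and 1.26]{LLL}. Given a rational lattice of rank at most $d+1$, one can compute in polynomial time a \emph{reduced basis} $b_1,b_2,\dots$ with this property: if the lattice contains $k$ linearly independent vectors of norm at most $t$, then $\|b_1\|,\dots,\|b_k\|\le2^dt$.

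For a nonempty rational affine subspace $L$ of codimension $k\ge1$, the vectors $b\in\Z^{d+1}$ with $b^T\hat w=0$ on $L$ form a lattice of rank $k$. Apply a fixed reduction algorithm to its Hermite normal form, and let $\beta(L)$ be the largest norm in the resulting basis. This number depends only on $L$, and its square is computable in polynomial time \cite[Chapters 5 and 6]{Sch}. Put
\[
N_k:=2^{(2d+1)k}N,\qquad \cL_N:=\{\R^d\}\cup\{L:\ \beta(L)\le N_{\operatorname{codim}L}\},\qquad \kappa:=2(dN_{d+1})^{2d+1}.
\]
Note that $\log\kappa$ and $\log(1/\eps)$ are polynomially bounded in $d$ and $\log N$.

\begin{lemma}
The family $\cL_N$ is admissible and satisfies \eqref{sep}. Every $N$-polyhedron is compatible with it.
\end{lemma}

\begin{proof}
The family is finite. Suppose that $L\cap L'$ is nonempty and differs from $L$ and $L'$, and let $k$ be its codimension. It is defined by equations of norm at most $N_{k-1}$, so $\beta(L\cap L')\le2^dN_{k-1}\le N_k$. Inequality \eqref{sep} follows from Lemma \ref{lem:kappa}. Finally, a hyperplane with an equation of norm at most $N$ has $\beta\le2^dN\le N_1$.
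\end{proof}

\begin{lemma}\label{lem:search}
Given $j<d$, a rational point $z$ and a rational $\delta$ with $0<\delta\le5\eps s_j(z)$, one can in polynomial time either find a $j$-flat of $\cL_N$ within distance $\delta$ of $z$ or conclude that there is none.
\end{lemma}

\begin{proof}
Let $k:=d-j$. Compute a reduced basis of the lattice
\[
\{(b,\ b^T\hat z/\delta):\ b\in\Z^{d+1}\},
\]
and let $b_1,\dots,b_k$ be the $b$-parts of its first $k$ vectors. They are linearly independent. We claim that, if the required flat $L$ exists, then it is defined by the equations $b_i^T\hat w=0$. The algorithm then only has to test this one candidate.

The equations of $L$ give $k$ independent lattice vectors of norm at most $2N_k$. So each $b=b_i$ satisfies
\[
\|b\|\le2^{d+1}N_k,\qquad |b^T\hat z|\le2^{d+1}N_k\,\delta\le\kappa\delta<1 .
\]
Since $b\neq0$ is integral, its first $d$ entries are not all zero. Hence $b$ defines a hyperplane $E$ with $\dist(z,E)\le\kappa\delta$.

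Suppose that $L\not\subseteq E$. Then $L\cap E$ is either empty, or has codimension $k+1$ and
\[
\beta(L\cap E)\le2^d\cdot2^{d+1}N_k=N_{k+1}.
\]
In both cases $L\cap E\subseteq\Sigma_j$. Lemma \ref{lem:kappa}, applied to $L$ and $E$, gives $s_j(z)\le\kappa^2\delta<s_j(z)$, a contradiction. This proves the claim.
\end{proof}

\begin{theorem}\label{th:time}
Let $K$ be a union of $N$-polyhedra, and construct $\Phi$ and $\psi$ from $\cL_N$. Regard $d$ and $\log N$ as part of the length of the data.
\begin{itemize}
\item[\rm(i)] If membership of rational points in $K$ can be decided in polynomial time, then $\Phi$ and $\psi$ can be evaluated in polynomial time.
\item[\rm(ii)] Let $K=\R^d$, and let $R$ be a compatible map whose values at rational points are rational and computable in polynomial time. Then $R\circ\Phi$ can be evaluated in polynomial time.
\end{itemize}
\end{theorem}

\begin{proof}
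(i) Let $Q$ be a common denominator of the entries of $w$, and let $\sigma:=1/(QN_d)$. A flat not containing $w$ has an equation of norm at most $N_d$ that is violated by at least $1/Q$. Its distance from $w$ is thus at least $\sigma$. In particular, $s_j(w)\ge\sigma$ for $j\le l:=\dim L(w)$.

Apply Lemma \ref{lem:search} with $\delta=\eps\sigma$ for $j=0,1,\dots$, and stop at the first flat found. It is $L(w)$; if none is found, then $L(w)=\R^d$. One membership test and Lemma \ref{lem:smooth}(ii) now give the Taylor series of $(w_l,q_l)$.

A remaining step $j<l$ needs $r_0,\dots,r_j$ at $w_{j+1}$ and, if \eqref{step} applies, at its projection $a$. By \eqref{move}, each of these points $z$ satisfies $s_i(z)\ge\sigma/4$ for $i\le j$. Also $\|w_{j+1}-a\|\ge s_{j+1}(w_{j+1})\ge\sigma/2$.

To select a formula for $r_{i+1}$ or $\Theta_i$ that is valid near $z$, choose rational $\tilde z$ and $\delta$ with
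\[
\|\tilde z-z\|+|\delta-3r_i(z)|<r_i(z)/2,
\]
and apply Lemma \ref{lem:search} in dimension $i$. If no flat is found, then no $i$-flat is within $2r_i(z)$ of $z$. Near $z$, we then have $r_{i+1}=\eps r_i/2$, and $\Theta_i$ is the identity. If $L$ is found, then it is within $4r_i(z)$ of $z$. Near $z$, we then have $s_{i+1}=\dist(\cdot,L)$, and (L) determines $\Theta_i$. The test $\pi_Lz\in K$ is equivalent to the rational test $\pi_L\tilde z\in K$ by Lemma \ref{lem:cone}(ii).

Thus $(\Phi,\psi)$ has the same Taylor series at $w$ as a sequence of polynomially many arithmetic operations, square roots and evaluations of $\alpha$. By the bounds above and Lemma \ref{lem:r}, there is a polynomially bounded $P$ such that all intermediate values are at most $2^P$ in modulus, and all divisors and radicands are at least $2^{-P}$. For fixed $\nu$, the chain rule bounds the derivatives up to order $\nu$, and the amplification of rounding errors in computing them, by $2^{P'}$ with $P'$ polynomially bounded. Hence polynomially many digits suffice, both to choose $\tilde z$ and $\delta$ and to obtain the result.

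(ii) Since $R$ is Lipschitz, $R\circ\Phi$ agrees to infinite order at $w$ with $R\circ\tilde\Phi$, where $\tilde\Phi$ is given by \eqref{tilde}. Take an $\cL_N$-polyhedron that contains $w$ and on which $R$ is affine. It contains all points of $L(w)$ at distance less than $\sigma/\kappa$ from $w$, and every $\theta_j$ maps it onto itself. So $R\circ\tilde\Phi=R_0\circ\tilde\Phi$ near $w$, where $R_0$ is the affine map on $L(w)$ that interpolates $R$ at $l+1$ affinely independent rational points of that ball. Now apply (i).
\end{proof}

\section{Regular reformulations for bilevel programs}

In this section $\Omega$ is a rational polyhedron and $g$ is affine with rational coefficients. Equality constraints can be written as pairs of inequalities.

\subsection{Linear and convex quadratic lower levels}

\begin{theorem}\label{th:main}
Let $f$ be a rational polynomial of degree at most two that is convex in $y$. Then there are smooth maps $\Phi$ and $\psi$ on $\R^{n+m}$, independent of $F$, that can be evaluated in polynomial time and have the following properties. Problem {\rm(RP)} satisfies the LICQ at every feasible point, and $\Phi$ maps its feasible region onto that of {\rm(BP)}. Moreover, $\Phi$ maps the local (global) minimizers of {\rm(RP)} bijectively onto the local (global) minimizers of {\rm(BP)}, with the same objective values.
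\end{theorem}

\begin{proof}
By the KKT conditions and Carath\'eodory's theorem, $K$ is the union of the sets
\[
\big\{(x,y)\in\Omega:\ g(x,y)\le0,\ \ g_i(x,y)=0\ (i\in I),\ \ -\nabla_yf(x,y)\in\operatorname{cone}\{\nabla_yg_i:i\in I\}\big\},
\]
where $I$ runs over the index sets with linearly independent $\nabla_yg_i$. These gradients are constant and $\nabla_yf$ is affine. By Cramer's rule, each set is an $N$-polyhedron for an $N$ such that $\log N$ is a fixed polynomial in the input length. Membership of a rational point in $K$ is a linear feasibility problem in the multipliers. Theorems \ref{th:equiv} and \ref{th:time} now apply.
\end{proof}

\begin{remark}
The same proof covers several followers whose equilibrium is an affine variational inequality. Theorems \ref{th:equiv} and \ref{th:time} also cover a follower who minimizes $(Cx+c)^Ty$ over a fixed set $Y\subseteq\{0,1\}^m$ by a polynomial-time algorithm. Indeed, each $y\in Y$ is optimal on the polyhedron given by $(Cx+c)^T(y-y')\le0$ for $y'\in Y$. An example is the matching problem, whose polytope has no linear programming formulation of polynomial size \cite{Roth}.
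\end{remark}

\begin{remark}\label{rem:small}
If $f(x,y)=c^Ty$, then $K$ is a union of faces of $\{(x,y)\in\Omega:g(x,y)\le0\}$. One may then use the smaller family generated by the hyperplanes of the given constraints. Lattice reduction is not needed in this case. By Lemma \ref{lem:cone}(i), the only candidate in Lemma \ref{lem:search} is the intersection of the given hyperplanes within distance $\delta$ of $z$.
\end{remark}

\subsection{An unconstrained reformulation}

For $K=\R^d$, Lemmas \ref{lem:smooth} and \ref{lem:onto} give a single homeomorphism of $\R^d$, depending only on $d$ and $N$, that makes all compatible maps smooth. This allows us to remove the last constraint for a class that includes the test problems of \cite{LLZZ}.

\begin{theorem}
In Theorem \ref{th:main}, let $\Omega=X\times\R^m$ and $K\neq\emptyset$. Suppose that $f(x,y)=c^Ty$ or that $f$ is strongly convex in $y$. Then there are smooth maps $\Phi^\circ:\R^{n+m}\to K$ and $\psi^\circ:\R^{n+m}\to\R$, independent of $F$, that can be evaluated in polynomial time and have the following property. The map $\Phi^\circ$ sends the local (global) minimizers of the unconstrained problem
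\[
\min_{w\in\R^{n+m}}\ F(\Phi^\circ(w))+\psi^\circ(w)
\]
bijectively onto the local (global) minimizers of {\rm(BP)}, with the same objective values.
\end{theorem}

\begin{proof}
The set $X':=\{x\in X:Y(x)\ne\emptyset\}$ is a nonempty polyhedron, and so is $S(x)$ for each $x\in X'$. In the linear case this holds because the dual feasible region is nonempty and independent of $x$. Let $R(x,y):=(x',y')$, where $x'$ is the projection of $x$ onto $X'$ and $y'$ is the projection of $y$ onto $S(x')$. Then $R$ maps onto $K$ and fixes its points. It is computed by at most three convex quadratic programs, hence exactly and in polynomial time \cite{KTK}.

These programs are the projection onto $X'$, the lower-level program at $x'$ with solution $\bar y$, and, in the linear case, the projection onto $\{y'\in Y(x'):c^Ty'\le c^T\bar y\}$. Their KKT conditions form a linear complementarity system of polynomial size. Fixing each complementarity pattern and projecting shows that the graph of $R$ is a finite union of polyhedra. A map with convex graph is affine, so $R$ is affine on the projection of each of these polyhedra to the domain. By \cite[Theorem 10.2]{Sch}, the sizes of the inequalities and of the generators of a polyhedron bound each other polynomially. Hence these projections are $N$-polyhedra with $\log N$ polynomially bounded. So $R$ is compatible with $\cL_N$, and in particular it is continuous.

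Put $W(z):=F(R(z))+\|z-R(z)\|^2$. The map $R$ is constant on the segment $[z,R(z)]$, so all local minimizers of $W$ lie in $K$. We have $W=F$ on $K$ and $W\ge F\circ R$ everywhere. Hence $W$ has exactly the local and global minimizers of (BP).

Let $\Gamma$ be the map $\Phi$ constructed from $\cL_N$ for the set $\R^{n+m}$. Set $\Phi^\circ:=R\circ\Gamma$ and $\psi^\circ:=\|\Gamma-R\circ\Gamma\|^2$. The new objective is $W\circ\Gamma$, and $\Gamma$ is a homeomorphism. Lemma \ref{lem:smooth} and Theorem \ref{th:time} complete the proof.
\end{proof}

\subsection{General convex lower-level objectives}

Now let $f$ be any smooth function that is convex in $y$. For $e\in\R^m$, let $(\mathrm{BP}_e)$ be the bilevel program with lower-level objective $f(x,y)-e^Ty$. Denote by $\mathcal N_{Y(x)}(y)$ the normal cone of $Y(x)$ at $y$. As in the proof of Theorem \ref{th:main}, the set
\[
K':=\{(x,y,v):\ (x,y)\in\Omega,\ y\in Y(x),\ v\in \mathcal N_{Y(x)}(y)\}
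\]
satisfies the hypotheses of Theorem \ref{th:time}(i). Let $\Phi=(\Phi_x,\Phi_y,\Phi_v)$ and $\psi$ be constructed for $K'$, and consider
\[
(\mathrm{RP}_e)\qquad \min\ F(\Phi_x,\Phi_y)+\psi\quad\mbox{s.t.}\quad \psi\le\tfrac12,\quad \nabla_yf(\Phi_x,\Phi_y)+\Phi_v=e .
\]

\begin{theorem}\label{th:tilt}
For every $e$, the map $(\Phi_x,\Phi_y)$ sends the feasible region of $(\mathrm{RP}_e)$ onto that of $(\mathrm{BP}_e)$, and it is a bijection between their local (global) minimizers. For almost every $e$, $(\mathrm{RP}_e)$ satisfies the LICQ at every feasible point.
\end{theorem}

\begin{proof}
Dropping $v$ is a homeomorphism from $\{(x,y,v)\in K':\nabla_yf(x,y)+v=e\}$ onto the feasible region of $(\mathrm{BP}_e)$. The new equation involves $w$ only through $\Phi(w)$, so it is preserved along the curves \eqref{curve}. The first assertion now follows as in Theorem \ref{th:equiv}.

By Sard's theorem, for almost every $e$ the gradients of the equations are linearly independent at all their solutions. They are orthogonal to the velocity of the curve \eqref{curve}, while $\nabla\psi$ is not. This gives the LICQ.
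\end{proof}

\section{Comparison between RP and other exact reformulations}

Problem (RP) has three drawbacks. Its functions are not analytic. By Theorem \ref{th:equiv}(iii), every $0$-flat in $K$ is a KKT point for every $F$. For the family of Remark \ref{rem:small} these points are the vertices of $K$, and for $\cL_N$ they include many other rational points. Finally, Theorem \ref{th:tilt} excludes some values of $e$. In this section we show that none of these drawbacks can be removed entirely.

\begin{definition}
An \emph{exact reformulation} of $K$ consists of a set $M=\{\xi\in\R^k:G(\xi)\le0,\ H(\xi)=0\}$ and a map $\Psi$ with $\Psi(M)=K$, where $G,H,\Psi$ are continuously differentiable. It is \emph{regular} if the MFCQ holds at every point of $M$.
\end{definition}

Any finite numbers of variables and constraints are allowed. The definition covers (RP). It also covers the MPEC and the reformulations of \cite{LLZZ,LLZ} whenever their feasible regions project onto $K$.

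If the MFCQ holds at $\xi$, then $V:=\{H=0\}$ is a manifold near $\xi$. If some inequality is active, choose coordinates on $V$ whose last axis is the MFCQ direction. In these coordinates $M$ is locally the epigraph of a continuous function. Hence a regular $M$ is locally connected and is the closure of its interior in $V$.

\subsection{Analytic functions and KKT points}

\begin{lemma}\label{lem:rigid}
Let $(M,\Psi)$ be regular. Let $O$ be open in $M$, let $\Psi(O)$ lie in an affine subspace $L$, and let $\bar\xi$ lie in the closure of $O$.
\begin{itemize}
\item[\rm(i)] $D\Psi(\bar\xi)u$ is parallel to $L$ whenever $DH(\bar\xi)u=0$.
\item[\rm(ii)] If $H$ and $\Psi$ are real analytic, then $\Psi$ maps the connected component of $\bar\xi$ in $M$ into $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell$ be an affine function that vanishes on $L$. Then $\ell\circ\Psi$ vanishes on nonempty open subsets of $V$ arbitrarily close to $\bar\xi$. So does its derivative along $V$, and (i) follows by continuity. In the analytic case, the identity theorem shows that $\ell\circ\Psi$ vanishes near $\bar\xi$ in $V$. Apply this to the interior of $M\cap\Psi^{-1}(L)$ in $M$, in place of $O$. It shows that this interior is closed, which gives (ii).
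\end{proof}

\begin{example}\label{ex:tent}
With $y_0:=x$, consider the linear bilevel program
\[
\min\ x\quad\mbox{s.t.}\quad 0\le x\le1,\quad y\in\arg\min_y\Big\{\sum_{i=1}^m5^{-i}y_i:\ y_i\ge\pm(2y_{i-1}-1),\ i=1,\dots,m\Big\}.
\]
Let $y^*_0:=x$ and $y^*_i:=|2y^*_{i-1}-1|$. For feasible $y$, put $t_i:=y_i-|2y_{i-1}-1|\ge0$. Induction gives $|y_i-y_i^*-t_i|\le\sum_{k<i}2^{i-k}t_k$. Therefore
\[
\sum_i5^{-i}(y_i-y_i^*)\ge\frac13\sum_i5^{-i}t_i ,
\]
and $S(x)=\{y^*\}$. Thus $K$ is a polygonal arc with $2^m$ edges. Consecutive edges are not parallel, since the slope of $y_m^*$ alternates between $-2^m$ and $2^m$. The program has exactly one local minimizer, at $x=0$.
\end{example}

\begin{theorem}\label{th:nogo}
Let $(M,\Psi)$ be a regular exact reformulation of the set $K$ in Example \ref{ex:tent}, and let $\rho$ be a continuously differentiable function of $\xi$.
\begin{itemize}
\item[\rm(i)] If $H$ and $\Psi$ are real analytic, then $M$ has at least $2^m$ connected components. If $M$ is also compact and $F=x$, then $F\circ\Psi+\rho$ has at least $2^m-1$ local minimizers on $M$ that are not mapped to a local minimizer of {\rm(BP)}.
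\item[\rm(ii)] Suppose that $\rho\ge0$ on $M$, and that $M_0:=\{\xi\in M:\rho(\xi)=0\}$ is connected with $\Psi(M_0)=K$. Then each of the $2^m-1$ inner vertices of $K$ has a preimage that is a KKT point of $\min_M(F\circ\Psi+\rho)$ for every $F$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For each edge, choose a component of $M$ that meets the preimage of the open edge. By Lemma \ref{lem:rigid}(ii), its image is a connected subset of $K$ lying in the line of that edge. So the image lies in the closed edge, and the $2^m$ chosen components are distinct. They are open in $M$. If $M$ is compact, each contains a local minimizer, and $x>0$ on all edges but the first.

(ii) Fix an inner vertex with first coordinate $\bar x$. Let $M_+$ and $M_-$ be the closures of the preimages in $M$ of $\{x>\bar x\}$ and $\{x<\bar x\}$. If some $\bar\xi\in M_0$ lies in neither set, then $\Psi$ equals the vertex near $\bar\xi$ in $M$. Otherwise, connectedness gives a point $\bar\xi\in M_0\cap M_+\cap M_-$. It lies in the closures of the preimages of two nonparallel open edges.

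In both cases Lemma \ref{lem:rigid}(i) shows that $D\Psi(\bar\xi)$ vanishes on $\ker DH(\bar\xi)$. So $\nabla(F\circ\Psi)(\bar\xi)$ is a linear combination of the gradients of the equations. Since $\bar\xi$ minimizes $\rho$ over $M$ and the MFCQ holds, it is a KKT point for $\rho$. It is therefore a KKT point for $F\circ\Psi+\rho$.
\end{proof}

\begin{remark}
For polynomial data, the reformulations of \cite{LLZZ,LLZ} are polynomial. By (i), no change of the dual problem and no further polynomial constraints can make them regular and exact on this example without breaking the feasible region into exponentially many components. Part (ii) is related to \cite[Theorem 2.10]{LKB}, which produces an artificial stationary point for \emph{some} objective when $M$ is a manifold. Here inequalities and a penalty are allowed, and the conclusion holds for every objective.
\end{remark}

\subsection{Nonquadratic lower-level objectives}

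For a function $\phi\ge0$, let $\Omega=[-1,1]^n\times\R$, and let the follower solve $\min\{\phi(x)y:0\le y\le1\}$. This is a linear program in one variable. The bilevel feasible region is
\[
K_\phi=\{(x,y)\in[-1,1]^n\times[0,1]:\ \phi(x)y=0\}.
\]

\begin{theorem}
{\rm(i)} There is a smooth $\phi$ for which $K_\phi$ has no regular exact reformulation.

{\rm(ii)} Suppose that, for every $\phi$ given as a sum of squares of integer quadratic polynomials, there are maps $\Phi$ and $\psi$ with
\[
\psi=0\ \mbox{ on }K_\phi,\qquad \Phi(K_\phi)=\Phi(\{\psi\le\tfrac12\})=K_\phi .
\]
Suppose also that, as in Theorem \ref{th:time} and Lemma \ref{lem:smooth}, they can be evaluated in polynomial time and have Lipschitz constants of polynomial binary length. Then $\mathrm{NP}=\exists\R$.
\end{theorem}

\begin{proof}
(i) Let $n=1$, and let $\phi\ge0$ be a smooth function whose zero set is the Cantor set $C$. In a regular exact reformulation, the preimage of $\{y>0\}$ is open in the locally connected set $M$. So it has countably many components. Its image $C\times(0,1]$ has uncountably many, which is impossible.

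(ii) The class $\exists\R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to the solvability of polynomial systems over $\R$. Deciding whether integer quadratics have a common zero in the unit ball is $\exists\R$-complete \cite{Schaefer}. After adding a variable $t$ and the equation $\|x\|^2+t^2=1$, this becomes the question whether $\phi$ has a zero in the cube.

If $x$ is such a zero, then $(x,1)=\Phi(w)$ for some $w\in K_\phi$. Rounding $w$ to polynomially many digits gives a rational point with $\psi\le\frac14$ and $\Phi_y\ge\frac34$. Conversely, any point with $\psi\le\frac12$ and $\Phi_y\ge\frac12$ proves that a zero exists. So the question belongs to NP.
\end{proof}

\section{Conclusions}

A bilevel program with polyhedral constraints and a linear or convex quadratic lower level can be rewritten, at polynomial cost, as a nonlinear program that satisfies the LICQ everywhere and has corresponding local and global minimizers. For this class, the aim of the Wolfe duality approach can therefore be reached without any nondegeneracy assumption. It cannot be reached with analytic functions on a connected feasible region, nor for all smooth convex lower levels. Regularity also has a price. For the objective-independent reformulations of Theorem \ref{th:nogo}(ii), kinks of the bilevel feasible region become KKT points. It remains open whether a construction that also uses the derivatives of $F$ can keep the conclusions of Theorem \ref{th:main} and have stronger KKT conditions.

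\begin{thebibliography}{99}
\bibitem{CMS} B. Colson, P. Marcotte, G. Savard, An overview of bilevel optimization, Ann. Oper. Res. 153 (2007), 235--256.
\bibitem{DD} S. Dempe, J. Dutta, Is bilevel programming a special case of a mathematical program with complementarity constraints?, Math. Program. 131 (2012), 37--48.
\bibitem{DM} S. Dempe, P. Mehlitz, Duality-based single-level reformulations of bilevel optimization problems, J. Optim. Theory Appl. (2025).
\bibitem{FG} J. F. Fernando, R. Ghiloni, Smooth approximations in PL geometry, arXiv:1805.10834.
\bibitem{FT} A. Frank, \'E. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, Combinatorica 7 (1987), 49--65.
\bibitem{HST} A. Horl\"ander, M. Schmidt, J. Th\"urauf, A continuous reformulation for MBNLPs satisfying constraint qualifications, arXiv:2612.14888.
\bibitem{KTK} M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan, The polynomial solvability of convex quadratic programming, USSR Comput. Math. Math. Phys. 20 (1980), 223--228.
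\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, L. Lov\'asz, Factoring polynomials with rational coefficients, Math. Ann. 261 (1982), 515--534.
\bibitem{LKB} E. Levin, J. Kileel, N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.
\bibitem{LLZZ} Y. Li, G.-H. Lin, J. Zhang, X. Zhu, A novel approach for bilevel programs based on Wolfe duality, arXiv:2302.06838.
\bibitem{LLZ} Y. Li, G.-H. Lin, X. Zhu, Solving bilevel programs based on lower-level Mond-Weir duality, INFORMS J. Comput. (2024), doi:10.1287/ijoc.2023.0108.
\bibitem{MP} O. L. Mangasarian, J.-S. Pang, Exact penalty functions for mathematical programs with linear complementarity constraints, Optimization 42 (1997), 1--8.
\bibitem{Mather} J. Mather, Notes on topological stability, Bull. Amer. Math. Soc. 49 (2012), 475--506.
\bibitem{Paw} W. Paw{\l}ucki, Strict $C^p$-triangulations -- a new approach to desingularization, J. Eur. Math. Soc. 26 (2024).
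\bibitem{Roth} T. Rothvoss, The matching polytope has exponential extension complexity, J. ACM 64 (2017), Article 41.
\bibitem{Schaefer} M. Schaefer, Realizability of graphs and linkages, in: Thirty Essays on Geometric Graph Theory, Springer, 2013, 461--482.
\bibitem{Sch} A. Schrijver, Theory of Linear and Integer Programming, Wiley, 1986.
\bibitem{Stein} O. Stein, Lifting mathematical programs with complementarity constraints, Math. Program. 131 (2012), 71--94.
\bibitem{SZ} O. Stein, A. Zemkoho, A true single-level reformulation for pessimistic bilevel optimization, arXiv:2609.38014.
\end{thebibliography}

\end{document}
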